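\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ropt}{\rho^{\mathrm{opt}}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{When Infeasibility Accelerates: The Exact Memory Threshold for Local Acceleration of Smooth Stationary Methods on the Stiefel Manifold}
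\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Huang showed that gradient descent on the Stiefel manifold $\St(p,n)$ keeps its local linear rate when the retraction is replaced by one Newton--Schulz iteration. We determine how far this rate can be improved by methods that have a fixed $C^1$ update rule, use one gradient per iteration, and carry an $n\times p$ matrix and $a$ further real numbers between iterations. Rates are worst-case local factors at minimizers whose Riemannian Hessian has spectrum in a known interval $[\mu,L]$, with $\kappa=L/\mu$. There is a sharp threshold $a^*$. It equals $\max\{0,p(n-p-1)\}$, except that it is larger by one when $p=1$ and $n\notin\{2,4,8\}$. For $a<a^*$, every such method has factor at least $((\kappa-1)/(\kappa+1))^{10}$, so it is at most ten times faster than the Su--Huang update with the best constant step size. For $a\ge a^*$, one Newton--Schulz iteration per step suffices for the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The construction stores momentum in the constraint violation, and it needs no extra variable when $p\ge n-1$. For $a<p(n-p-1)$, we also determine the optimal rate of methods with period $q$, up to a constant depending only on the dimensions.
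\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, infeasible methods, Newton--Schulz iteration, lower bounds, acceleration, memory

\section{Introduction}

This paper concerns the local convergence rate of first-order methods for
\begin{equation}\label{problem}
\min_{X\in\St(p,n)}f(X),\qquad \St(p,n)=\{X\in\R^{n\times p}:X^TX=I_p\},
\end{equation}
where $n\ge2$, $1\le p\le n$, and $f:\R^{n\times p}\to\R$ is of class $C^2$. Principal component analysis and the training of networks with orthogonal weights lead to problems of this form.

\emph{Feasible} methods for~\eqref{problem} return to the manifold after each step by a retraction~\cite{AMS}. \emph{Infeasible} methods avoid the associated matrix factorization. One family controls the constraint violation by a penalty. It includes PLAM~\cite{GLY}, ExPen~\cite{XL}, and the landing method~\cite{AP,AVGA}. A second family uses the Newton--Schulz map $\Psi(X)=\frac12X(3I_p-X^TX)$; see~\cite{LXY,JV,XGA,SH}. In particular, the algorithm IRGD-StieONS of Su and Huang~\cite{SH} has the update
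\begin{equation}\label{irgd}
X_{k+1}=\Psi\big(X_k-\alpha_k\,g(X_k)\big),
\end{equation}
where $g$ extends the Riemannian gradient to $\R^{n\times p}$. They prove local linear convergence at a rate governed by the condition number $\kappa$ of the Riemannian Hessian, as for feasible gradient descent. They conclude that leaving the manifold has no effect on the local rate of their algorithm~\cite[Remark~1]{SH}.

We ask whether leaving the manifold can \emph{improve} the local rate. An infeasible iterate has $p(p+1)/2$ more degrees of freedom than a feasible one, and the methods above treat them as an error. Infeasible methods with momentum, such as those of~\cite{JV,ZDGY}, keep it in a separate matrix. If the spare degrees of freedom are used as memory instead, the question becomes how many real numbers acceleration requires.

The closest earlier lower bounds concern unconstrained quadratics on $\R^d$. Arjevani, Shalev-Shwartz, and Shamir~\cite{ASS} study stationary linear methods that keep $m$ whole iterates. Under structural assumptions on the coefficient matrices, they show that $\Omega(\kappa^{1/m})$ iterations per digit are needed. Ugrinovskii, Petersen, and Shames~\cite{UPS} use the gain margin theory of~\cite{KT} to show that Polyak's heavy-ball factor~\cite{Polyak} is optimal among multistep methods with constant scalar coefficients; see also~\cite{WCJG}. These results do not settle state dimensions strictly between $d$ and $2d$. That is the range in which an infeasible iterate lies when $p\le n-2$. Moreover, in that range one has to allow general matrix coefficients.

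We work with methods that have a fixed $C^1$ update rule, may know the spectral bounds of the Hessian, and carry $a$ real numbers in addition to the iterate (Definition~\ref{def:method}). For their worst-case local factor at nondegenerate minimizers, we prove the following.
\begin{itemize}
\item With one gradient per iteration, there is an explicit threshold $a^*$ below which no method is more than ten times faster than~\eqref{irgd} with the best constant step size. This holds for all $n$, $p$, and $\kappa$, even if only a single number is missing (Theorem~\ref{thm:main}).
\item At the threshold, a method with one Newton--Schulz iteration per step attains the heavy-ball factor, which is optimal for every $a$ (Theorems~\ref{thm:upper} and~\ref{thm:main}). We have $a^*=0$ exactly when $p\ge n-1$. On the orthogonal group, the method takes four matrix products per step and has no momentum buffer.
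\item For $a<p(n-p-1)$ and $\kappa\ge2$, the best method with period $q$ needs $\Theta(\max\{\kappa/q,\sqrt\kappa\})$ gradients per digit, with constants depending only on the dimensions (Theorem~\ref{thm:cyclic}). Update~\eqref{irgd} with cyclic step sizes attains this order.
\item For $a=0$, update~\eqref{irgd} with suitable step sizes is exactly optimal among orthogonally equivariant methods of the same period (Theorem~\ref{thm:exact}). Thus no choice of constant parameters gives landing, PLAM, or gradient descent on ExPen a better worst-case factor.
\end{itemize}
All results are local. Backtracking and Barzilai--Borwein rules are not $C^1$ at the solution and are outside the model.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} gives the accelerated method and the matching lower bound. Section~\ref{sec:cyclic} treats cyclic and equivariant methods, and Section~\ref{sec:concl} lists open questions. Two lemmas from complex analysis are proved in the appendix.

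\section{Notation and preliminaries}\label{sec:prelim}

We write $\sym(A)=(A+A^T)/2$ and $\skw(A)=(A-A^T)/2$. The space of symmetric $p\times p$ matrices is $\mathbb S^p$. The spectral norm is $\|A\|_2$, and the spectral radius is
\begin{equation}\label{trace}
\spr(A)=\limsup_{j\to\infty}|\tr A^j|^{1/j}.
\end{equation}

The manifold $\St(p,n)$ has dimension $d=np-p(p+1)/2$ and tangent spaces $\T_X=\{V:\sym(X^TV)=0\}$. The Frobenius complement of $\T_X$ is $X\mathbb S^p$, and the orthogonal projection onto $\T_X$ is $\Proj_X(\Xi)=\Xi-X\sym(X^T\Xi)$. For $X\in\St(p,n)$ we have $\Psi(X)=X$ and $\D\Psi(X)=\Proj_X$.

As in~\cite{SH}, we use the canonical metric $\langle U,V\rangle_X=\tr(U^T(I-\frac12XX^T)V)$. The Riemannian gradient is the restriction to the manifold of
\[
g(X)=2\skw(\nabla f(X)X^T)X.
\]
This is twice the field used in~\cite{SH}, which only rescales the step size. At a critical point $X_*$, we have $\D g(X_*)[V]=\Hess f(X_*)[V]$ for $V\in\T_{X_*}$.

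Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal F_{\mu,L}$ be the set of pairs $(f,X_*)$ in which $f\in C^2$, $X_*$ is a critical point of~\eqref{problem}, and the spectrum of $\Hess f(X_*)$ lies in $[\mu,L]$. With $\mathcal T_q$ the Chebyshev polynomial of degree $q$, set
\[
\rho_1=\frac{\kappa-1}{\kappa+1},\qquad
\rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\rho_q=\frac1{\mathcal T_q(1/\rho_1)}=\frac{2\rho_*^q}{1+\rho_*^{2q}}.
\]
Chebyshev's theorem states that $\rho_q$ is the least value of $\max_{[\mu,L]}|\pi|$ over polynomials $\pi$ of degree at most $q$ with $\pi(0)=1$.

\begin{definition}\label{def:method}
Let $a\ge0$ and $q\ge1$ be integers. An \emph{$(a,q)$-method} has a state $S=(X,y)\in\R^{n\times p}\times\R^a$, of dimension $N=np+a$. One iteration maps $S$ to $F_f(S)=\Phi(S,o_1,\dots,o_q)$, where
\[
Y_i=Q_i(S,o_1,\dots,o_{i-1}),\qquad o_i=(f(Y_i),\nabla f(Y_i)),\qquad i=1,\dots,q.
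\]
The maps $Q_i$ and $\Phi$ may depend on $n,p,\mu,L$, but not on $f$ or the iteration counter. For every $X\in\St(p,n)$, they are $C^1$ near $((X,0),0,\dots,0)$ and satisfy
\begin{equation}\label{rest}
Q_i((X,0),0,\dots,0)=X,\qquad \Phi((X,0),0,\dots,0)=(X,0).
\end{equation}
\end{definition}

Condition~\eqref{rest} says that a method started at a feasible point with empty memory does not move if $f\equiv0$. Computation and temporary storage within an iteration are unrestricted.

\begin{definition}\label{def:factor}
A number $\rho\in(0,1)$ is \emph{admissible} for a method if, for every $(f,X_*)\in\mathcal F_{\mu,L}$, there are a constant $c$ and a neighborhood of $S_*=(X_*,0)$ on which all iterates are defined and
\begin{equation}\label{rate}
\|F_f^k(S)-S_*\|\le c\rho^k\|S-S_*\|\qquad\text{for all }k\ge0.
\end{equation}
The \emph{local factor} of the method is the infimum of its admissible numbers, or $1$ if there are none. We write $\ropt(a,q)$ for the infimum of the local factors of all $(a,q)$-methods.
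\end{definition}

Suppose that $F_f$ is $C^1$ near $S_*$ and fixes $S_*$. Differentiating $F_f^k$ at $S_*$ shows that~\eqref{rate} implies $\spr(\D F_f(S_*))\le\rho$. Conversely, if $\spr(\D F_f(S_*))<\rho<1$, then $F_f$ is a local $\rho$-contraction in a suitable norm, so~\eqref{rate} holds.

For example, the Jacobian of one step of~\eqref{irgd} has range in $\T_{X_*}$ and acts there as $I-\alpha_k\Hess f(X_*)$. Following Young~\cite{Young}, let the step sizes cycle through the reciprocals of the $q$ Chebyshev nodes of $[\mu,L]$. One cycle, with $y$ reset to zero, is an $(a,q)$-method with local factor at most $\rho_q$. Hence
\begin{equation}\label{baseline}
\ropt(a,q)\le\rho_q.
\end{equation}
For $q=1$, the step size is $2/(L+\mu)$.

The last tool is a form of the Schwarz lemma for the spectral radius~\cite{Globevnik}. It is used in Lemma~\ref{lem:key}, and a proof is included in Appendix~\ref{app:schwarz}. Let $\mathcal D=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$.

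\begin{lemma}\label{lem:schwarz}
Let $P$ be a holomorphic square-matrix function on the disk $|w|<1/\rho$ whose eigenvalues all lie in $\mathcal D$. If $P(w_0)=z_0I$ with $w_0$ real and $z_0\in(-1,1)$, then
\[
\spr(P'(w_0))\le\frac{2\rho(1-z_0^2)}{1-\rho^2w_0^2}.
\]
\end{lemma}

\section{A heavy-ball method with one Newton--Schulz iteration and the memory threshold}\label{sec:main}

Throughout this section, the threshold is
\[
a^*=\begin{cases}
n-1,& p=1\text{ and }n\notin\{2,4,8\},\\
\max\{0,\;p(n-p-1)\},&\text{otherwise.}
\end{cases}
\]
Note that $a\ge p(n-p-1)$ is equivalent to $N\ge2d$. The exceptional case comes from two classical facts. The manifold $\St(p,n)$ is parallelizable for all $p\ge2$~\cite{Sutherland}. The tangent bundle of the sphere $\St(1,n)$ is trivial, smoothly or continuously, if and only if $n\in\{2,4,8\}$~\cite{BM,Kervaire}.

Algorithm~\ref{alg} keeps its velocity in the space $\mathbb W=\mathbb S^p\times\R^a$. The first factor is the constraint violation of the iterate. The algorithm needs maps that write a tangent vector to $\mathbb W$ and read it back.

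\begin{assumption}\label{ass}
The linear maps $\mathcal W_Y:\R^{n\times p}\to\mathbb W$ and $\mathcal R_Y:\mathbb W\to\R^{n\times p}$ depend smoothly on $Y$ near $\St(p,n)$. For $Y\in\St(p,n)$, the range of $\mathcal R_Y$ lies in $\T_Y$, and $\mathcal R_Y\mathcal W_YV=V$ for all $V\in\T_Y$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Heavy ball with momentum stored in the constraint violation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_0$ near $\St(p,n)$; $y_0\in\R^a$ near $0$; $\alpha=4/(\sqrt L+\sqrt\mu)^2$; $\beta=\rho_*^2$;
\FOR{$k=0,1,2,\dots$}
\STATE $E_k=\frac12(X_k^TX_k-I_p)$ and $Y_k=X_k(I_p-E_k)$;\label{st:ns}
\STATE $V_k=\beta\,\mathcal R_{Y_k}(E_k,y_k)-\alpha\,g(Y_k)$;\label{st:read}
\STATE $(Z_k,y_{k+1})=\mathcal W_{Y_k}V_k$ and $X_{k+1}=Y_k+V_k+Y_kZ_k$;\label{st:write}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step~\ref{st:ns} is one Newton--Schulz iteration, $Y_k=\Psi(X_k)$. Step~\ref{st:read} recovers the previous velocity, to first order, from $y_k$ and the violation $E_k$ that this iteration has just computed. Step~\ref{st:write} moves along the new velocity and records it in $y_{k+1}$ and a normal displacement.

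\subsection{Local Convergence Rate Analysis}

\begin{theorem}\label{thm:upper}
If $a\ge a^*$, then maps satisfying Assumption~\ref{ass} exist. With any such maps, Algorithm~\ref{alg} is an $(a,1)$-method with local factor at most $\rho_*$.
\end{theorem}

\begin{proof}
Suppose first that $\St(p,n)$ is parallelizable. Take a smooth Frobenius-orthonormal tangent frame $U_1,\dots,U_d$, and extend it to a neighborhood by the polar projection. Since $\dim\mathbb W=N-d\ge d$, there are orthonormal $w_1,\dots,w_d\in\mathbb W$. Set $\mathcal W_YV=\sum_i\langle U_i(Y),V\rangle_\F\,w_i$, and let $\mathcal R_Y$ be its adjoint. In the remaining case, $p=1$ and $\dim\mathbb W\ge n$. Take a fixed linear isometry $\mathcal W:\R^n\to\mathbb W$ and $\mathcal R_Y=(I-YY^T)\mathcal W^T$. In both cases Assumption~\ref{ass} holds.

Condition~\eqref{rest} is immediate. Let $(f,X_*)\in\mathcal F_{\mu,L}$. The iteration map is $C^1$ near $S_*$ and fixes $S_*$. Put $\mathcal H=\Hess f(X_*)$, $\mathcal R=\mathcal R_{X_*}$, and $\mathcal W=\mathcal W_{X_*}$. Write a perturbation of the state as $(\xi+X_*Z,y)$, with $\xi\in\T_{X_*}$ and $z=(Z,y)\in\mathbb W$. The first-order changes of $E_k$, $Y_k$, and $V_k$ are, respectively,
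\[
Z,\qquad \xi,\qquad v^+=\beta\mathcal Rz-\alpha\mathcal H\xi\in\T_{X_*}.
\]
The derivatives of $\mathcal R_Y$ and $\mathcal W_Y$ in $Y$ do not appear, because these maps act on quantities that vanish at $S_*$. So the Jacobian is $(\xi,z)\mapsto(\xi+v^+,\mathcal Wv^+)$.

Its range lies in the subspace $\{(\xi,\mathcal Wv):\xi,v\in\T_{X_*}\}$. In the coordinates $(\xi,v)$ of this subspace, it acts as
\[
(\xi,v)\mapsto(\xi+\beta v-\alpha\mathcal H\xi,\ \beta v-\alpha\mathcal H\xi).
\]
The nonzero eigenvalues of the Jacobian are therefore the roots of
\begin{equation}\label{hb}
\lambda^2-(1+\beta-\alpha h)\lambda+\beta,
\end{equation}
where $h$ runs over the eigenvalues of $\mathcal H$. The rest is Polyak's calculation~\cite{Polyak}. Since $\alpha\mu=(1-\rho_*)^2$ and $\alpha L=(1+\rho_*)^2$, we have $|1+\beta-\alpha h|\le2\rho_*$. Hence both roots have modulus $\rho_*$.
\end{proof}

\begin{remark}[The orthogonal group]
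Let $p=n$, and let $\triu$ denote the strictly upper triangular part. The following $(0,1)$-method uses four matrix products and has local factor at most $\rho_*$:
\begin{equation}\label{explicit}
\begin{gathered}
Y_k=\Psi(X_k),\qquad M_k=Y_k^T\nabla f(Y_k),\\
X_{k+1}=Y_k\Big(I+\triu\big(\beta X_k^TX_k-2\alpha(M_k-M_k^T)\big)\Big).
\end{gathered}
\end{equation}
To see this, put $\Sigma_{ij}=\operatorname{sign}(j-i)$ and let $\odot$ be the entrywise product. The maps $\mathcal W_YV=\Sigma\odot\skw(Y^TV)$ and $\mathcal R_YZ=Y(\Sigma\odot Z)$ satisfy Assumption~\ref{ass}. With the skew-symmetric matrix $\Omega_k=\beta\Sigma\odot E_k-\alpha(M_k-M_k^T)$, the update~\eqref{explicit} reads
\[
X_{k+1}=Y_k+Y_k\Omega_k+Y_k(\Sigma\odot\Omega_k).
\]
If $Y_k$ is feasible, then $g(Y_k)=Y_k(M_k-M_k^T)$. Since the first-order change of $Y_k$ is tangent, that of $\Omega_k$ is $X_*^Tv^+$. Thus~\eqref{explicit} has the same Jacobian at $X_*$ as Algorithm~\ref{alg}.
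\end{remark}

\begin{remark}[Nonisolated minimizers]
Suppose that the minimizers near $X_*$ form a $C^1$ submanifold $\mathcal S$ with tangent space $\ker\mathcal H$ at $X_*$. For $C^2$ functions, this follows from the local Polyak--\L{}ojasiewicz condition used in~\cite{SH}; see~\cite{RB}. Suppose also that the nonzero eigenvalues of $\mathcal H$ lie in $[\mu,L]$. Then Algorithm~\ref{alg} converges locally to a point of $\mathcal S\times\{0\}$, R-linearly with any factor $\rho\in(\rho_*,1)$.

Indeed, for $h=0$ the roots of~\eqref{hb} are $1$ and $\beta$, so the eigenvalue $1$ of the Jacobian has multiplicity $\dim\mathcal S$. Choose $C^1$ coordinates $(u,v)$ in which the manifold of fixed points $\mathcal S\times\{0\}$ is $\{v=0\}$, and write one step as $(u,v)\mapsto(u^+,v^+)$. Then $\spr(\partial v^+/\partial v)\le\rho_*$ at $S_*$. In a suitable norm, it follows that $\|v^+\|\le\rho\|v\|$ and $\|u^+-u\|=O(\|v\|)$ near $S_*$, which proves the claim.
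\end{remark}

\subsection{Lower Bound Analysis}

The hard instances are quadratics. Fix $X_*\in\St(p,n)$ and an isometry $\iota:\R^d\to(\T_{X_*},\langle\cdot,\cdot\rangle_{X_*})$, and put $\Pi=\iota^{-1}\Proj_{X_*}$. For a symmetric $d\times d$ matrix $H$, define
\[
f_H(X)=\tfrac12\big\langle\Pi(X-X_*),\,H\,\Pi(X-X_*)\big\rangle .
\]
Both $f_H$ and $\nabla f_H$ vanish at $X_*$, and $\Hess f_H(X_*)=\iota H\iota^{-1}$. Given an $(a,q)$-method, let $A(H)=\D F_{f_H}(S_*)$, and define $J:\R^d\to\R^N$ by $Jx=(\iota x,0)$. Every admissible $\rho$ satisfies
\begin{equation}\label{robust}
\spr(A(H))\le\rho<1\qquad\text{whenever }\mu I\preceq H\preceq LI.
\end{equation}
Lemma~\ref{lem:lin} collects the properties of $A(H)$ that we use. Its last assertion is the heavy-ball bound of~\cite{UPS}, in the present model.

\begin{lemma}\label{lem:lin}
For any $(a,q)$-method, the following statements hold.
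\begin{enumerate}
\item[(i)] $A(H)$ is a polynomial in $H$ of degree at most $q$, and $A(0)J=J$.
\item[(ii)] If $q=1$, then $A(H)=A(0)+BHC$ with $CJ=I_d$. Here $B=\partial_G\Phi\circ\Pi^T$, and $\partial_G\Phi$ is the derivative of $\Phi$ in its gradient argument at $(S_*,0)$.
\item[(iii)] Let $\rho$ be admissible, $h\in\mathbb C$, $x=(L+\mu-2h)/(L-\mu)$, and $t\ge0$. If $|x-1|+|x+1|\le2\cosh t$, then $\spr(A(hI))\le\rho e^{qt}$. In particular, $\rho\ge\rho_*^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $S=S_*$, all queries equal $X_*$ and all answers vanish. Moreover, $\D o_i=(0,\Pi^TH\Pi\,\D Y_i)$. By induction and the chain rule, $\D Y_i$ has degree at most $i-1$ in $H$, and $A(H)$ has degree at most $q$. For $q=1$, we get the stated form with $C=\Pi\,\D Q_1(S_*)$. Differentiating~\eqref{rest} along the manifold gives $A(0)J=J$ and $CJ=I_d$.

For (iii), we use Bernstein's inequality: a polynomial $\pi$ of degree at most $m$ satisfies $|\pi(x)|\le e^{mt}\max_{[-1,1]}|\pi|$ in the stated ellipse. (This is the maximum principle for $w^m\pi((w+w^{-1})/2)$ on $|w|\le1$.) As a polynomial in $x$, $\tr A(hI)^j$ has degree at most $jq$ and is bounded by $N\rho^j$ on $[-1,1]$. Now~\eqref{trace} gives the bound. At $h=0$ we may take $e^{-t}=\rho_*$, and $\spr(A(0))\ge1$ by (i).
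\end{proof}

The next lemma is the main step. It shows that a fast method must write the gradient into $d$ directions of the state space that are independent of the tangent space. The function $K$ and the slit plane $\mathcal D$ in its proof come from gain margin theory~\cite{KT,UPS}. There one uses the values of $K$ at $0$ and $1$. We show that a shortage of memory also ties together its derivatives at these two points.

\begin{lemma}\label{lem:key}
Let $A(H)=A(0)+BHC$ be real, with $B,J\in\R^{N\times d}$, $A(0)J=J$, and $CJ=I_d$. If~\eqref{robust} holds for some $\rho>0$ and $\rank[J\ B]<2d$, then $\rho\ge\rho_1^{10}$.
\end{lemma}

\begin{proof}
Put $\bar h=(L+\mu)/2$, $\bar A=A(\bar hI)$, and $\bar B=-\bar hB$. Then $(I-\bar A)J=\bar B$. The function
\[
K(w)=wC(I-w\bar A)^{-1}\bar B
\]
is holomorphic for $|w|<1/\rho$, and $K'(w)=C(I-w\bar A)^{-2}\bar B$. Hence
\[
K(0)=0,\qquad K(1)=I,\qquad K'(0)=C\bar B,\qquad K'(1)=C(I-\bar A)^{-1}J.
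\]
Since $J$ is injective and $\rank[J\ B]<2d$, there are $u\ne0$ and $v$ in $\R^d$ with $\bar Bu=Jv$. Then $K'(0)u=v$ and $K'(1)v=C(I-\bar A)^{-1}\bar Bu=u$. Therefore
\begin{equation}\label{product}
\|K'(0)\|_2\,\|K'(1)\|_2\ge1.
\end{equation}

We now bound both factors. Let $\Delta$ be real symmetric with $\|\Delta\|_2\le1$, and let $t\in[-1,1]$. The matrix $H=\bar h(I+t\rho_1\Delta)$ has spectrum in $[\mu,L]$. For $|w|<1/\rho$, \eqref{robust} gives
\[
0\ne\det(I-wA(H))=\det(I-w\bar A)\,\det(I+t\rho_1\Delta K(w)).
\]
Since $t$ is arbitrary,
\begin{equation}\label{slit}
\text{all eigenvalues of }\rho_1\Delta K(w)\text{ lie in }\mathcal D.
\end{equation}

Lemma~\ref{lem:schwarz} with $w_0=z_0=0$ gives $\spr(\Delta K'(0))\le2\rho/\rho_1$. For any unit vector $x\in\R^d$, we can choose $\Delta$ to be the identity or a Householder reflection so that $\Delta K'(0)x=\|K'(0)x\|\,x$. Thus
\begin{equation}\label{at0}
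\|K'(0)\|_2\le2\rho/\rho_1.
\end{equation}

Next, let $V$ be a real matrix with $d$ rows and orthonormal columns. By~\eqref{slit} with $\Delta=VV^T$, the eigenvalues of $\rho_1V^TK(w)V$ lie in $\mathcal D$. This function equals $\rho_1I$ at $w=1$. Lemma~\ref{lem:schwarz} gives
\[
\spr(V^TWV)\le s:=\frac{2\rho(1-\rho_1^2)}{\rho_1(1-\rho^2)},\qquad\text{where }W=K'(1).
\]
Taking one column shows that $\|\sym W\|_2\le s$. Taking two columns $x_1,x_2$ shows that
\[
\big(x_1^T\skw(W)x_2\big)^2=\det(V^TWV)-\det(V^T\sym(W)V)\le2s^2.
\]
A nonzero skew-symmetric matrix attains its norm on an orthonormal pair, so $\|\skw W\|_2\le\sqrt2\,s$. Hence
\begin{equation}\label{at1}
\|K'(1)\|_2\le(1+\sqrt2)s.
\end{equation}

Inserting~\eqref{at0} and~\eqref{at1} into~\eqref{product} yields
\[
\rho^{-2}-1\le4(1+\sqrt2)(\rho_1^{-2}-1)\le10(\rho_1^{-2}-1)\le\rho_1^{-20}-1,
\]
where the last step is Bernoulli's inequality.
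\end{proof}

Theorem~\ref{thm:main} combines these results.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $1\le p\le n$, and $\kappa>1$. In the model of Definitions~\ref{def:method} and~\ref{def:factor},
\[
\rho_1^{10}\le\ropt(a,1)\le\rho_1\quad\text{if }a<a^*,
\qquad\qquad
\ropt(a,1)=\rho_*\quad\text{if }a\ge a^*.
\]
In particular, as $\kappa\to\infty$, the best $(0,1)$-method needs $\Theta(\kappa)$ iterations per digit if $p\le n-2$, and $\Theta(\sqrt\kappa)$ if $p\ge n-1$.
\end{theorem}

\begin{proof}
For $a\ge a^*$, use Theorem~\ref{thm:upper} and Lemma~\ref{lem:lin}(iii). For $a<a^*$, the upper bound is~\eqref{baseline}. Suppose that some $(a,1)$-method with $a<a^*$ has an admissible $\rho<\rho_1^{10}$. By Lemmas~\ref{lem:lin} and~\ref{lem:key}, $\rank[J\ B]=2d$ at every $X_*\in\St(p,n)$. There are two cases.

\medskip\noindent
\textbf{Case 1:} $a<p(n-p-1)$. Then $[J\ B]$ has only $N<2d$ rows, a contradiction.

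\medskip\noindent
\textbf{Case 2:} $p=1$, $n\notin\{2,4,8\}$, and $a=n-2$. For $X$ on the sphere and $V\in\T_X$, define
\[
\Theta_X(V)=(X^T\Xi,\,y)\in\R^{n-1},\qquad\text{where }(\Xi,y)=\partial_G\Phi((X,0),0)[V].
\]
The linear map $\Theta_X$ depends continuously on $X$. Take $X_*=X$ in Lemma~\ref{lem:lin}. The range of $\Pi^T$ is $\T_X$, so $V=\Pi^Tu$ and $(\Xi,y)=Bu$ for some $u$. If $\Theta_X(V)=0$, then $Bu$ lies in the range of $J$, and the rank condition forces $u=0$. Hence every $\Theta_X$ is an isomorphism. This trivializes the tangent bundle of the sphere, which contradicts~\cite{BM,Kervaire}.
\end{proof}

\begin{remark}
Evaluating the characteristic polynomial at $1$, as in~\cite{ASS}, does not detect the threshold. For $q=1$, a basis adapted to $\operatorname{range}J\oplus\ker C$ shows that $\det(I-A(hI))$ is a constant multiple of $h^d$. This gives $(1+\rho)^N\ge\kappa^d(1-\rho)^N$, that is, $\Omega(\kappa^{d/N})$ iterations per digit. For $N=2d-1$ and large $d$, this is barely more than $\sqrt\kappa$, whereas the true order is $\kappa$. Lemma~\ref{lem:key} makes no use of the manifold, so the same jump at $N=2d$ occurs for unconstrained quadratics on $\R^d$.
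\end{remark}

\section{Lower bounds for cyclic and equivariant methods}\label{sec:cyclic}

Freedom in the choice of step sizes is one of the advantages of~\eqref{irgd} stressed in~\cite{SH}. A smooth method whose parameters repeat with period $q$ is an $(a,q)$-method once a cycle is counted as one iteration. Such a method could, for instance, assign its limited memory to different coordinates in turn. Theorem~\ref{thm:cyclic} shows that this gains at most a constant factor over~\eqref{irgd} with Chebyshev step sizes.

For $q>1$, the Jacobian $A(H)$ need not be affine in $H$, so Lemma~\ref{lem:key} does not apply. We use the following lemma instead. It is proved in Appendix~\ref{app:zeros}.

\begin{lemma}\label{lem:zeros}
For every integer $N\ge1$ and every $M\ge1$, there is $c=c(N,M)\in(0,1)$ with the following property. Let $0<\eta\le1$, and let $b_0=1,b_1,\dots,b_N$ be real polynomials of any degrees. Suppose that they are bounded by $M$ on the complex disk $|z|\le1$, are positive on $[0,1]$, and satisfy
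\[
\frac{b_1}{b_0}\ge\frac{b_2}{b_1}\ge\dots\ge\frac{b_N}{b_{N-1}}\ge\eta^2\qquad\text{on }[0,1].
\]
Then $b_N$ has no zero of multiplicity greater than $N$ in the disk $|z|\le c\eta$.
\end{lemma}

\begin{theorem}\label{thm:cyclic}
Suppose that $0\le a<p(n-p-1)$. There is a constant $\nu$, depending only on $N=np+a$, such that
\[
\rho_q^{\,\nu}\le\ropt(a,q)\le\rho_q\qquad\text{for all }q\ge1\text{ and }\kappa>1.
\]
Consequently, for $\kappa\ge2$,
\[
\frac{q}{\log(1/\ropt(a,q))}=\Theta\big(\max\{\kappa/q,\sqrt\kappa\}\big),
\]
with constants depending only on $N$.
\end{theorem}

\begin{proof}
The upper bound is~\eqref{baseline}. Let $\rho$ be admissible for an $(a,q)$-method, and set
\[
W(z)=I-A(h(z)I),\qquad h(z)=\mu+(L-\mu)z/q^2.
\]
Let $b_k(z)$ be the coefficient of $s^{2k}$ in $\det(I+sW(z))^2$, for $0\le k\le N$. Equivalently, $b_k$ is the elementary symmetric function of degree $2k$ in $w_1,\dots,w_{2N}$, the eigenvalues of $W(z)$ listed twice. We check the hypotheses of Lemma~\ref{lem:zeros}.

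For $|z|\le1$, the point $x=1-2z/q^2$ satisfies
\[
|x-1|+|x+1|\le2+4/q^2\le2\cosh(2/q).
\]
Lemma~\ref{lem:lin}(iii) gives $|w_i|\le1+e^2<9$. Hence $|b_k|\le M:=10^{2N}$.

For $z\in[0,1]$, \eqref{robust} gives $\operatorname{Re}w_i\ge1-\rho>0$. So $\det(I+sW(z))^2$ is a real polynomial in $s$ of degree $2N$ with all zeros in the open left half-plane. By the Hermite--Biehler theorem~\cite{RS}, the even part of such a polynomial, viewed as a polynomial in $s^2$, has only real negative zeros. Thus $b_k>0$, and Newton's inequalities give $b_k^2\ge b_{k-1}b_{k+1}$. Furthermore,
\[
\frac{b_{N-1}}{b_N}=\sum_{i<j}\frac1{w_iw_j}\le\Big(\frac{2N}{1-\rho}\Big)^2.
\]
So the hypotheses hold with $\eta=(1-\rho)/(2N)$.

Put $\tau=q^2/(\kappa-1)$. Then $h(-\tau)=0$, so $W(-\tau)J=0$. Hence $\det W$ vanishes to order at least $d$ at $-\tau$, and $b_N=(\det W)^2$ vanishes there to order at least $2d>N$. Lemma~\ref{lem:zeros} forces $\tau>c\eta$. Therefore
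\[
1-\rho\le c_0\tau,\qquad c_0=2N/c>1.
\]
On the other hand, $\mathcal T_q$ is convex on $[1,\infty)$ and $\mathcal T_q'(1)=q^2$, so $1/\rho_q\ge1+2\tau$.

\medskip\noindent
\textbf{Case 1:} $2c_0\tau\le1$. Then $\log(1/\rho)\le2c_0\tau\le2c_0\log(1+2\tau)\le2c_0\log(1/\rho_q)$.

\medskip\noindent
\textbf{Case 2:} $2c_0\tau>1$. Then $\log(1/\rho_q)\ge\log(1+1/c_0)\ge1/(2c_0)$. By Lemma~\ref{lem:lin}(iii), $\rho\ge\rho_*^q\ge\rho_q/2$. Hence $\log(1/\rho)\le(1+2c_0)\log(1/\rho_q)$.

\medskip
So $\nu=1+2c_0$ works. Finally, $1/\rho_q=\cosh(qt)$, where $t=\log(1/\rho_*)=\Theta(\kappa^{-1/2})$ for $\kappa\ge2$. The last assertion follows from $\log\cosh u=\Theta(\min\{u^2,u\})$ for $u>0$.
\end{proof}

For two natural classes of methods, the constant can be removed. Call a $(0,q)$-method \emph{equivariant} if
\[
F_{\tilde f}(UXV^T)=UF_f(X)V^T,\qquad\text{where }\tilde f(X)=f(U^TXV),
\]
for all orthogonal $U\in\R^{n\times n}$ and $V\in\R^{p\times p}$, whenever both sides are defined. Landing, PLAM, gradient descent on ExPen, and~\eqref{irgd} are equivariant when their parameters are constant or cyclic.

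\begin{theorem}\label{thm:exact}
Let $n\ge2$ and $1\le p\le n$. A $(0,q)$-method has local factor at least $\rho_q$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Phi=\Psi\circ\tilde\Phi$, where $\tilde\Phi$ satisfies the conditions imposed on $\Phi$ in Definition~\ref{def:method}. This includes every $\Phi$ with values in $\St(p,n)$.
\item[(ii)] The method is equivariant.
\end{enumerate}
Update~\eqref{irgd} with cyclic Chebyshev step sizes belongs to both classes and attains the bound.
\end{theorem}

\begin{proof}
Take $X_*=[I_p\ \ 0]^T$. It suffices to find a nonzero subspace $\mathcal V\subseteq\T_{X_*}$ that is invariant under $A(hI)$ for all real $h$. Indeed, $\pi(h)=\tr(A(hI)|_{\mathcal V})/\dim\mathcal V$ is then a polynomial of degree at most $q$ with $\pi(0)=1$. For admissible $\rho$ we have $|\pi|\le\rho$ on $[\mu,L]$, so $\rho\ge\rho_q$.

In case (i), take $\mathcal V=\T_{X_*}$, which contains the range of $\D\Psi(X_*)$.

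In case (ii), suppose that $UX_*V^T=X_*$. The map $\Xi\mapsto U\Xi V^T$ preserves the tangent space, its complement, and the metric at $X_*$. It therefore preserves $f_{hI}$ and commutes with $A(hI)$. If $p<n$, take $U=\diag(I_p,-I_{n-p})$ and $V=I_p$, and let $\mathcal V$ be the eigenspace for $-1$. It equals $\{\Xi:X_*^T\Xi=0\}\subseteq\T_{X_*}$. If $p=n$, take
\[
\mathcal V=\{\Xi:U\Xi U^T=\det(U)\,\Xi\ \text{ for all }U=\diag(U_0,I_{n-2}),\ U_0\in\St(2,2)\}.
\]
Choosing $U_0=-I_2$ and $U_0=\diag(1,-1)$ shows that only the entries $(1,2)$ and $(2,1)$ of $\Xi\in\mathcal V$ can be nonzero. Swapping the two coordinates shows that they are opposite. So $\mathcal V$ is the line spanned by the tangent vector $e_1e_2^T-e_2e_1^T$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} shows that both unusual features of~\eqref{explicit} are needed. The Newton--Schulz iteration cannot be the last operation of a step, because it would erase the memory to first order. The orthogonal symmetry must also be broken, and the triangular mask does this.
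\end{remark}

\section{Conclusion and future work}\label{sec:concl}

Among smooth stationary methods with one gradient per iteration, the worst-case local rate of the optimally tuned Su--Huang update can be improved by at most a factor of ten with fewer than $a^*$ additional numbers. With $a^*$ numbers, the heavy-ball rate is attained. In this class, infeasibility alone gives acceleration exactly when $p\ge n-1$.

Several questions remain. We do not know the best constant in Theorem~\ref{thm:main}. Our constant $\nu$ in Theorem~\ref{thm:cyclic} grows rapidly with the dimension, and we do not know whether an absolute constant suffices. We have proved only local convergence for~\eqref{explicit} and have not tested it numerically. It would be useful to combine it with a global safeguard, such as the line search of~\cite{SH}, without adding storage.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:schwarz}}\label{app:schwarz}

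\begin{proof}
The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ sends the unit disk conformally onto $\mathcal D$. Composing its inverse with an automorphism of the disk gives a conformal map $\psi$ from $\mathcal D$ onto the disk with
\[
\psi(z_0)=0,\qquad |\psi'(z_0)|=\frac1{2(1-z_0^2)}.
\]
The map $m(\zeta)=\rho^{-1}(\zeta+\rho w_0)/(1+\rho w_0\zeta)$ sends the unit disk onto $|w|<1/\rho$. It has $m(0)=w_0$ and $m'(0)=(1-\rho^2w_0^2)/\rho$.

Define $\tilde P(\zeta)=\psi(P(m(\zeta)))$ by the holomorphic functional calculus. This function is holomorphic, and its eigenvalues lie in the unit disk. Since $P(w_0)=z_0I$, the power series of $\psi$ at $z_0$ gives
\[
\tilde P(0)=0,\qquad\tilde P'(0)=\psi'(z_0)\,m'(0)\,P'(w_0).
\]
Let $k$ be the size of $P$. The function $\tr\tilde P(\zeta)^j$ is bounded by $k$, and its coefficient of $\zeta^j$ is $\tr\tilde P'(0)^j$. Cauchy's estimate gives $|\tr\tilde P'(0)^j|\le k$ for all $j$. By~\eqref{trace}, $\spr(\tilde P'(0))\le1$, which is the claim.
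\end{proof}

\subsection{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}

\begin{proof}
We follow the largest Taylor term as the scale shrinks, in the manner of a Newton polygon.

Let $\mathcal K$ be the set of real power series $\sum_ja_jz^j$ with $|a_j|\le1$ for all $j$ and $|a_j|=1$ for some $j\le2N$. This set is compact under coefficientwise convergence, which implies uniform convergence on $[0,\frac12]$. A product of two members is a nonzero analytic function. So there is $\theta=\theta(N)>0$ such that
\begin{equation}\label{theta}
\max_{[0,1/2]}|\phi\tilde\phi|\ge\theta\qquad\text{for all }\phi,\tilde\phi\in\mathcal K.
\end{equation}
Note that $1\in\mathcal K$. Fix $\Lambda>\max\{M,2/\sqrt\theta\}$.

Write $b_k=\sum_jc_{kj}z^j$. Cauchy's estimate gives $|c_{kj}|\le M$. For $t\in(0,1]$, set
\[
\Gamma(t)=\max_{k,j}|c_{kj}|\,t^{j-2k}\Lambda^{-k^2},\qquad
\phi_k(z)=\frac{b_k(tz)}{t^{2k}\Lambda^{k^2}\Gamma(t)}.
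\]
Call a pair $(k,j)$ \emph{active} at $t$ if it attains the maximum. The pair $(0,0)$ shows that $\Gamma(t)\ge1$. A nonzero term with $j>2k$ has $k\ge1$ and is at most $M/\Lambda<1$. Hence every active pair has $j\le2k\le2N$, and then $\phi_k\in\mathcal K$. For every $k$, the coefficients of $\phi_k$ are bounded by $1$, so $0<\phi_k\le2$ on $[0,\frac12]$.

\medskip\noindent
\textbf{Step 1:} \emph{If $(k,j)$ and $(k',j')$ are active at the same $t$, then $k'\le k+1$.}
Suppose that $k'\ge k+2$. The hypothesis on the ratios gives $b_kb_{k'}\le b_{k+1}b_{k'-1}$ on $[0,1]$. So, on $[0,\frac12]$,
\[
\phi_k\phi_{k'}\le\Lambda^{-2(k'-k-1)}\phi_{k+1}\phi_{k'-1}\le4\Lambda^{-2}<\theta.
\]
This contradicts~\eqref{theta}.

\medskip\noindent
\textbf{Step 2:} \emph{At every $t\in(0,1]$, some active pair has $j\le k$.}
This holds at $t=1$, where $(0,0)$ is active. Let $t_0$ be the infimum of those $t$ for which it holds throughout $[t,1]$, and suppose that $t_0>0$. There are finitely many nonzero terms, so by continuity some pair $(k,j)$ with $j\le k$ is active at $t_0$.

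Among the pairs active at $t_0$, choose $(k',j')$ with the least exponent $j'-2k'$, taking $(k,j)$ itself if possible. This pair stays active slightly below $t_0$. If it differs from $(k,j)$, then $j'-2k'\le j-2k-1$, and Step~1 gives
\[
j'-k'\le(j-k)+(k'-k-1)\le0.
\]
In either case the claim extends below $t_0$, a contradiction.

\medskip\noindent
\textbf{Step 3:} \emph{At $t=\eta\Lambda^{-N-1}$, every active pair has $k=N$.}
Suppose that an active pair has $k<N$. On $[0,\frac12]$, the inequality $b_{k+1}\ge\eta^2b_k$ gives
\[
\phi_{k+1}\ge\eta^2t^{-2}\Lambda^{-2k-1}\phi_k\ge\Lambda^2\phi_k.
\]
By~\eqref{theta} with $\tilde\phi=1$, we get $2\ge\Lambda^2\theta>4$, a contradiction.

\medskip
Fix this value of $t$. By Steps~2 and~3, $\phi_N$ has a coefficient of modulus one at some index $j\le N$. For $|z|\le1/(2N+4)$, it follows that
\[
\frac{|\phi_N^{(j)}(z)|}{j!}\ge1-\sum_{i>j}\binom ij|z|^{i-j}=2-(1-|z|)^{-j-1}>0,
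\]
since $(1-|z|)^{N+1}>\frac12$. So $\phi_N$ has no zero of multiplicity greater than $N$ in this disk. The lemma follows with $c=\Lambda^{-N-1}/(2N+4)$.
\end{proof}

\end{document}
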